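# The Memory Cost of Optimal Runtime Verification over Merged Objects

Claude

*Autonomous unpublished manuscript*

**Abstract.** A monitor for many objects may see each event without learning which object performed it. Kushwaha, Purandare and Dwyer call this loss *merged objects* and construct the optimal monitor for it. We ask how much memory that monitor needs for $m$ objects, each checked against a fixed property with $n$ non-error states. For every property with $n\ge3$, $O(m^{n-2}\log m)$ bits suffice. For every $n\ge4$, some property requires $\Omega(m^{n-2})$ bits, even with randomization. The worst-case exponent is therefore exactly $n-2$ for $n\ge4$, whereas lossless monitoring takes $O(m)$ bits. For properties in which each event affects one object, we also construct monitors without false positives that use $O(\log m)$ bits. They miss only streams that a small fixed fraction of spare objects would explain.

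**Keywords:** Runtime Verification · Lossy Event Streams · State Complexity

## 1 Introduction

Many properties checked at run time describe the life cycle of one object, such as an iterator or a socket. A monitor keeps one automaton state per object and uses the identity attached to each event to decide which state to update. Its memory is linear in the number of objects.

Kushwaha, Purandare and Dwyer [1] study monitoring when part of the event stream is lost. For each loss model they construct an *optimal* monitor, which reports a violation exactly when every execution consistent with the observations is violating. One loss type that they introduce, merged objects, erases object identities. In their example with two iterators, the resulting automaton has as many states as the lossless one.

In this paper we ask how the optimal monitor grows with the number $m$ of objects. For a property with $n$ non-error states, determinizing the construction of [1] gives a bound of $n^m$ bits. The standard reduction by symmetry improves this to $O(m^{n-1})$ bits. We know of no better general upper bound, and of no earlier superlinear lower bound.

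Our contributions are as follows.

- **(a)** *A lower bound.* For each $n\ge4$ there is a property that needs $\Omega(m^{n-2})$ bits (Theorem 1). Five states, counting the error state, already force quadratic memory. This property is artificial, but it is within the size range of those evaluated in [1].
- **(b)** *An upper bound with the same exponent.* Every property with $n\ge3$ needs only $O(m^{n-2}\log m)$ bits (Theorem 2). This remains true when segments of bounded length are also summarized, provided that events shared by all objects are reported faithfully.
- **(c)** *A limit to the upper bound.* Without that proviso, the worst case is $\Theta(m^{n-1})$ bits (Theorem 3).
- **(d)** *Approximate monitors.* For properties without shared events and with $n\ge3$, a tolerance in the number of objects reduces the memory, to $O(\log m)$ bits for any linear tolerance (Theorem 4).

The next section gives an overview, and §3 fixes definitions. We prove the two main bounds in §4 and apply them to further loss types in §5. Approximate monitors appear in §6 and related work in §7.

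## 2 Overview

Once identities are erased, only the number of objects in each state matters. We call this vector a *census*. Censuses are the lattice points of a simplex of dimension $n-1$, and the optimal monitor tracks the set of censuses consistent with the stream.

The SafeIter property of [1] has three events: creating an iterator, advancing it, and updating the collection. The first two are each legal in only one state, and the third affects every iterator. At most one census is ever possible, so $O(\log m)$ bits suffice.

Uncertainty arises when an event is legal in two states. Away from the boundary of the simplex, such an event replaces a set $X$ by a union $(X+v)\cup(X+v')$. If $v\ne v'$, this blurs $X$ in the direction $v'-v$. A highly fragmented set gains many points when it is blurred, and the boundary can remove only $O(m^{n-2})$ points per step on average. Hence $X$ must regularly consist of $O(m^{n-2})$ arithmetic progressions. This gives the upper bound.

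A lower bound has to store information in spite of the blurring. We weight the states so that all unwanted copies of a census are strictly lighter than the original. The censuses of one fixed weight then form a protected surface of dimension $n-2$. One further census stays near a corner of the simplex, where most states are empty and its behavior can be controlled exactly. It writes arbitrary points onto the surface.

## 3 Basic Definitions

Notation: vectors are compared coordinatewise. A number used as a vector is the constant vector, and a state $q$ used as a vector is the corresponding unit vector. Logarithms are binary. Asymptotic constants may depend on the property and the loss model, but not on $m$. The mark ■ indicates a proof given in the appendix.

### 3.1 Properties and Losses

**Definition 1 (Object property).** An object property $\phi$ is a DFA with alphabet $E$, states $Q\cup\{q_{err}\}$ and initial state $q_0\in Q$. The state $q_{err}\notin Q$ is a trap and is the only rejecting state. We write $n=|Q|$. Each event is either *local* or *shared*.

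An execution on $m$ objects starts with every object in $q_0$. A step $e(o)$ applies a local event $e$ to object $o$. A shared event is applied to all objects. The execution is *violating* if some object reaches $q_{err}$.

**Definition 2 (Anonymous loss model).** An anonymous loss model consists of a finite alphabet $\Gamma$ and a finite set $W_\gamma\subseteq E^*$ for each $\gamma\in\Gamma$, all independent of $m$. An execution is a *completion* of $\gamma_1\cdots\gamma_k$ if erasing its identities gives a string in $W_{\gamma_1}\cdots W_{\gamma_k}$.

A symbol $\gamma$ is *local* if $W_\gamma$ uses only local events. The model *exposes shared events* if every other symbol has $W_\gamma=\{e\}$ for a single shared event $e$.

The *merged-objects* model has $\Gamma=E$ and $W_e=\{e\}$. It exposes shared events.

**Definition 3 (Optimal monitor [1], and its memory).** Let $L_{opt}$ be the set of strings over $\Gamma$ that have a non-violating completion. A monitor is *complete* if it reports no violation on any string of $L_{opt}$. It is *optimal* if it also reports a violation on every other string. The *memory* of the optimal monitor is the logarithm of the number of states of the minimal DFA for $L_{opt}$.

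Memory thus counts the bits retained between events. It does not count the working space of an update.

### 3.2 Censuses

Let $\Delta_m=\{x\in\mathbb N^Q:\sum_qx_q=m\}$. For $X\subseteq\Delta_m$ and $y\in\Gamma^*$, let $X\cdot y$ be the set of censuses reachable from $X$, without error, by a completion of $y$. This operation distributes over unions in $X$.

Put $X(y)=\{mq_0\}\cdot y$. Then $y\in L_{opt}$ exactly when $X(y)\ne\emptyset$. The sets $X(y)$ are therefore the states of an optimal monitor, and the memory is at most $|\Delta_m|=O(m^{n-1})$.

A transition $q\to q'$ between non-error states has *effect* $q'-q$. Let $r\ge1$ bound the lengths of the strings in all the sets $W_\gamma$.

**Lemma 1.** Each local symbol $\gamma$ has a finite set of *rules* $(g,v)$, independent of $m$, such that
$$X\cdot\gamma=\{x+v: x\in X,\ (g,v)\text{ is a rule of }\gamma,\ x\ge g\}.$$
The *guard* $g$ and the *effect* $v$ are integer vectors with $0\le g\le r$, $-r\le v\le r$, $g+v\ge0$ and $\sum_qv_q=0$. ■

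For distinct $q,q'\in Q$, let $\mathsf{mv}(q,q')$ denote a local event whose only non-error transition is $q\to q'$.

**Lemma 2.** Suppose that $\phi$ has all the events $\mathsf{mv}(q,q')$, and that each has a symbol standing for it alone. Then distinct sets $X(y)$ correspond to distinct states of the minimal DFA for $L_{opt}$.

*Proof.* Fix $x\in\Delta_m$. For each $q$ choose some $q'\ne q$. The string $\mathsf{mv}(q,q')^{x_q}\,\mathsf{mv}(q',q)^{x_q}$ leaves a census $z$ unchanged if $z_q\ge x_q$, and eliminates it otherwise. Let $\mathsf{probe}(x)$ be the concatenation of these strings over all $q$. Since all censuses have the same sum, $z\ge x$ implies $z=x$. Thus $y\,\mathsf{probe}(x)\in L_{opt}$ exactly when $x\in X(y)$. ∎

## 4 Lower and Upper Bounds for Optimal Monitors

### 4.1 The Lower Bound

**Theorem 1.** For every $n\ge4$ there is a property $\phi_n$, with $n$ non-error states and no shared events, whose optimal monitor under merged objects has memory at least
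$$\frac1{5m+1}\binom{m+n-4}{n-1}=\Omega(m^{n-2})$$
for all $m\ge3$.

The proof uses the following definition and two lemmas.

**Definition 4 (The property $\phi_n$).** The non-error states are $p,a,c,b_1,\dots,b_{n-3}$. The initial state is $p$, and we write $b=b_1$. The states have weights
$$\nu(p)=5,\qquad \nu(a)=2,\qquad \nu(c)=1,\qquad \nu(b_i)=0,$$
and a census $x$ has weight $\sum_qx_q\nu(q)$. The table lists the events, with their transitions classified as *main* or *side*. All unlisted transitions lead to $q_{err}$.

| Event | Main | Weight change | Side | Weight change |
|---|---|---|---|---|
| $\mathsf{fork}$ | $p\to p$ | $0$ | $a\to c$ | $-1$ |
| $\mathsf{open}$ | $a\to b$ | $-2$ | $p\to a$ | $-3$ |
| $\mathsf{test}$ | $b\to b$ and $c\to c$ | $0$ | none | |
| $\mathsf{close}$ | $b\to a$ | $+2$ | $a\to c$ | $-1$ |
| $\mathsf{send}_i$ | $a\to a$ | $0$ | $c\to b_i$ | $-1$ |
| $\mathsf{stop}$ | $a\to p$ | $+3$ | $c\to a$ | $+1$ |
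| $\mathsf{mv}(q,q')$, $q\neq q'$ | $q\to q'$ | $\nu(q')-\nu(q)$ | none | |

Every side transition has a strictly smaller weight change than the main transition of the same event.

Call $h=(m-1)p+a$ the *head*, and put $\sigma=a-c$, a vector of weight $1$. For a census $t$ with $t_a=2$, put $K=1+t_c+\sum_it_{b_i}=m-1-t_p$ and define
$$\mathsf{write}(t)=\mathsf{fork}\;(\mathsf{open}\;\mathsf{test}\;\mathsf{close})^{K-1}\;\Big(\prod_i\mathsf{send}_i^{\,t_{b_i}}\Big)\;\mathsf{stop}\;\mathsf{mv}(p,a).$$
Also define $\mathsf{shift}=\mathsf{fork}\;\mathsf{mv}(c,a)$.

**Lemma 3.** $\{h\}\cdot\mathsf{write}(t)=\{h,t\}$ and $\{h\}\cdot\mathsf{shift}=\{h\}$.

*Proof.* Let $z_k=(m-k)p+kc$. We have $\{h\}\cdot\mathsf{fork}=\{h,z_1\}$. The event $\mathsf{mv}(c,a)$ eliminates $h$ and maps $z_1$ to $h$, which proves the second claim.

For $1\le k<K$,
$$\{h,z_k\}\cdot\mathsf{open}=\{(m-1)p+b,\ \ (m-2)p+2a,\ \ (m-k-1)p+a+kc\}.$$
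The event $\mathsf{test}$ eliminates the second census and preserves the other two. On $\mathsf{close}$, the first must use $b\to a$ and the third must use $a\to c$. The result is $\{h,z_{k+1}\}$. After $K-1$ repetitions the set is $\{h,z_K\}$.

During the $\mathsf{send}_i$ events, the head has no object in $c$ and the other census has none in $a$. Each therefore has exactly one choice, and the set becomes
$$\Big\{h,\ \ (t_p+1)p+(t_c+1)c+\sum_it_{b_i}b_i\Big\}.$$
For the same reason, $\mathsf{stop}$ applies $a\to p$ to the head and $c\to a$ to the other census. Finally, $\mathsf{mv}(p,a)$ gives $\{h,t\}$. ∎

**Lemma 4.** Let $x$ be any census.

1. Every member of $\{x\}\cdot\mathsf{write}(t)$ other than $x$ is lighter than $x$. If $x_p,x_a\ge1$, then $x$ is a member.
2. $\{x\}\cdot\mathsf{shift}\subseteq\{x,x+\sigma\}$. If $x_p,x_c\ge1$, then $x+\sigma$ is a member.

*Proof.* A run of $\mathsf{write}(t)$ that uses only main transitions has total effect $0$. Any other run therefore decreases the weight. One object in $p$ and one in $a$ suffice to carry out the main transitions, using $b\to b$ for each $\mathsf{test}$.

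For $\mathsf{shift}$, the side transition of $\mathsf{fork}$ gives total effect $0$. The main transition gives total effect $\sigma$, and that run needs one object in $p$ and one in $c$. ∎

*Proof (Theorem 1).* There are $\binom{m+n-4}{n-1}$ censuses with $x_p\ge1$ and $x_a\ge2$, and their weights lie in $\{0,\dots,5m\}$. Let $U$ be a largest subset of them having a common weight $\ell$. Then $|U|$ is at least the stated bound, and $h\notin U$. By Lemma 2, it suffices to find for each $S\subseteq U$ a stream $y_S$ with $X(y_S)\cap U=S$.

Say that $X$ *stores $T$ at level $\ell'$* if $X=\{h\}\cup T\cup J$, where all members of $T$ have weight $\ell'$ and all members of $J$ are lighter. For such an $X$, Lemmas 3 and 4 give two operations.

- Suppose that all $x\in T$ have $x_p,x_a\ge1$, and that $t$ has weight $\ell'$ and $t_a=2$. Then $X\cdot\mathsf{write}(t)$ stores $T\cup\{t\}$ at level $\ell'$.
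- Suppose that all $x\in T$ have $x_p,x_c\ge1$. Then $X\cdot\mathsf{shift}$ stores $T+\sigma$ at level $\ell'+1$.

The stream $y_S$ begins with $\mathsf{mv}(p,a)$. This produces $\{h\}$, which stores $\emptyset$ at every level. The stream continues in rounds $j=m,m-1,\dots,0$. At the start of round $j$, the current set will store
$$\{x-j\sigma: x\in S,\ x_a>j+2\}\quad\text{at level }\ell-j.$$
This holds for $j=m$. In round $j$, append $\mathsf{write}(x-j\sigma)$ for each $x\in S$ with $x_a=j+2$. Then, if $j>0$, append $\mathsf{shift}$.

Every census stored during round $j$ has at least one object in $p$, two in $a$ and $j$ in $c$. Hence the two operations apply and preserve the invariant. After round $0$ the set stores $S$ at level $\ell$, so its intersection with $U$ is $S$. ∎

*Remark 1 (Randomized monitors).* For $x\in U$, the stream $y_S\,\mathsf{probe}(x)$ has length polynomial in $m$ and belongs to $L_{opt}$ exactly when $x\in S$. Consider a randomized monitor that gives the optimal verdict on each stream with probability at least $2/3$. Its state after $y_S$ is a one-way message from which any chosen bit of $S$ can be recovered with that probability. Such a message needs $\Omega(|U|)$ bits [2], so the bound $\Omega(m^{n-2})$ still holds.

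### 4.2 The Upper Bound

**Theorem 2.** For every object property with $n\ge3$ and every anonymous loss model that exposes shared events, there are $2^{O(m^{n-2}\log m)}$ sets $X(y)$. In particular, the optimal monitor has memory $O(m^{n-2}\log m)$.

A *slice* is a set $\{x\in\Delta_m:x_q=k\}$. Each slice has at most
$$F=\binom{m+n-2}{n-2}=\Theta(m^{n-2})$$
points. A local symbol is *branching* if two of its rules have different effects, and *rigid* otherwise. We first show that a string of rigid symbols has a short description, however long the string is.

**Lemma 5.** Let $w$ be a string of rigid symbols with $\Delta_m\cdot w\ne\emptyset$. There are $s\in\{-m,\dots,m\}^Q$ with sum $0$, a vector $\mu\in\{0,\dots,m\}^Q$, and a set $B\subseteq\{0,\dots,r\}^Q$ containing $(r,\dots,r)$, such that for all $X\subseteq\Delta_m$,
$$X\cdot w=\{x+s: x\in X,\ x\ge\mu,\ \min(x-\mu,r)\in B\}.$$
In particular, the action of $w$ is described by $O(\log m)$ bits.

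*Proof.* Write $w=\gamma_1\cdots\gamma_k$, and let $s_i$ be the total effect of the first $i$ symbols. Put $s=s_k$, and let $\mu$ be the coordinatewise maximum of $-s_0,\dots,-s_k$. Some census survives $w$, so $s$ and $\mu$ lie in the stated ranges.

A census $x$ survives exactly when, for each $i$, some guard $g$ of $\gamma_i$ satisfies $x+s_{i-1}\ge g$. Every survivor has $x\ge\mu$. For $x\ge\mu$, both summands in
$$x+s_{i-1}=(x-\mu)+(\mu+s_{i-1})$$
are nonnegative. Since guards are at most $r$, replacing $x-\mu$ by $\min(x-\mu,r)$ changes none of the comparisons. Let $B$ consist of the truncated vectors that pass at every step. The vector $(r,\dots,r)$ satisfies every guard, so it lies in $B$. ∎

**Definition 5 (Potential).** For nonempty $X\subseteq\Delta_m$, let $\mathrm{low}(X)$ be its coordinatewise minimum, and put
$$\lambda(X)=\sum_q\mathrm{low}(X)_q,\qquad \Phi(X)=|X|+F\lambda(X).$$
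For $u\ne0$, let $N_u(X)$ be the number of $x\in X$ with $x+u\notin X$.

The set $X$ is the union of $N_u(X)$ maximal arithmetic progressions with difference $u$. Also, $|X|\le(m+1)F$ and $\lambda(X)\le m$, so $0\le\Phi(X)\le3mF$.

**Lemma 6.** Assume that the sets to which $\Phi$ is applied below are nonempty.

1. If $w$ is a string of rigid symbols, then $\Phi(X\cdot w)\ge\Phi(X)-nrF$.
2. If $\gamma$ has rules with effects $v\ne v'$, and $u=v'-v$, then $\Phi(X\cdot\gamma)\ge\Phi(X)+N_u(X)-3nrF$.

*Proof.* (1) Let $X'\subseteq X$ be the set of survivors, so that $X\cdot w=X'+s$. Since $s$ has sum $0$, we have $\Phi(X\cdot w)=\Phi(X')$.

By Lemma 5, $\mathrm{low}(X')\ge\mu$, and so every $x\in X$ with $x\ge\mathrm{low}(X')+r$ survives. Each eliminated point thus has a coordinate $q$ with
$$\mathrm{low}(X)_q\le x_q<\mathrm{low}(X')_q+r.$$
These conditions describe at most $\lambda(X')-\lambda(X)+nr$ slices. Therefore $|X|-|X'|\le F(\lambda(X')-\lambda(X)+nr)$, which is the claim.

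(2) Let $X^\circ=\{x\in X:x\ge r\}$. At most $nrF$ points of $X$ lie outside $X^\circ$, and every rule applies to every point of $X^\circ$. Hence
$$|X\cdot\gamma|\ge|X^\circ\cup(X^\circ+u)|\ge|X\cup(X+u)|-2nrF=|X|+N_u(X)-2nrF.$$
No rule decreases a coordinate by more than $r$, so $\lambda(X\cdot\gamma)\ge\lambda(X)-nr$. The claim follows. ∎

*Proof (Theorem 2).* We first remove shared events. If a shared event does not permute $Q$, then its image misses some $q\in Q$, and the set after that event lies in the slice $x_q=0$. The initial set also lies in such a slice. There are at most $n2^F$ subsets of these slices. Let $X_0$ be the set just after the last non-permuting shared event, or the initial set if there is no such event.

Enlarge the finite alphabet by all copies of local symbols obtained by permuting the coordinates of their rules. Lemmas 5 and 6 apply to these copies too. The remaining shared events can now be commuted to the end of the stream, where they form one of $n!$ permutations. It therefore suffices to describe each nonempty set $X_0\cdot w$, with $w$ a string of local symbols, in $O(F\log m)$ bits.

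**Case 1: $w$ has fewer than $m$ branching symbols.** Record $X_0$, the branching symbols, and the actions of the rigid strings around them. By Lemma 5 this takes $O(F+m\log m)$ bits.

**Case 2: $w$ has at least $m$ branching symbols.** Write
$$w=w'\,\gamma_1w_1\cdots\gamma_mw_m,$$
with each $\gamma_i$ branching and each $w_i$ a possibly empty rigid string. Put $Y_1=X_0\cdot w'$ and $Y_{i+1}=Y_i\cdot\gamma_iw_i$. All intermediate sets are nonempty because the final one is. Let $u_i$ be a nonzero difference of two effects of $\gamma_i$. Summing Lemma 6 gives
$$\sum_{i=1}^mN_{u_i}(Y_i)\le\Phi(Y_{m+1})-\Phi(Y_1)+4nrmF\le(4nr+3)mF.$$
Some $Y_i$ is therefore a union of at most $(4nr+3)F$ progressions with difference $u_i$.

Record $u_i$ and the start and length of each progression, using $O(F\log m)$ bits. Then record $\gamma_i,\dots,\gamma_m$ and the actions of $w_i,\dots,w_m$, using $O(m\log m)$ bits. These data determine $X_0\cdot w$.

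Since $F\ge m$ for $n\ge3$, both descriptions have $O(F\log m)$ bits. ∎

## 5 Framework Instantiations

We now apply the bounds to other losses and to an operation on languages.

**Dropped counts and frequency counts.** Two loss types in [1] replace a segment of bounded length by its length or by its event frequencies. Apply either one after merging objects, for a property without shared events. The result is an anonymous loss model, so Theorem 2 applies. Each single event still has a symbol of its own, so Theorem 1 applies as well. For $n\ge4$ the worst-case exponent remains $n-2$.

**Partial identities.** Divide the objects into $m/k$ groups of size $k\ge3$, and let each event reveal only its group. Without shared events the groups are independent, so one optimal monitor per group suffices. Conversely, the streams of Theorem 1 can be written and probed independently in each group. For such properties with $n\ge4$, the worst-case memory therefore lies between $\Omega(mk^{n-3})$ and $O(mk^{n-3}\log k)$.

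**Shuffle powers.** Let $L$ be accepted by a partial DFA with $n$ states. A string is an interleaving of $m$ words of $L$ exactly when $X(y)$ contains a census supported on final states. Theorem 2 counts the sets $X(y)$, so it applies to any choice of final states. For $n\ge3$, the $m$-fold shuffle of a fixed such $L$ has state complexity $2^{O(m^{n-2}\log m)}$. For $n\ge4$, the language of $\phi_n$ requires $2^{\Omega(m^{n-2})}$ states.

**Hidden shared events.** The loop example of [1] replaces a region of a program by one symbol. If such a symbol can conceal whether a shared event occurred, the saving of Theorem 2 disappears.

**Theorem 3.** For every $n\ge2$ there are an object property with $n$ non-error states and an anonymous loss model with $r=2$ whose optimal monitor has memory $\Theta(m^{n-1})$.

*Proof.* The upper bound is $|\Delta_m|$. For the lower bound, let $p=q_0$ and $a$ be distinct states. The local events are all the $\mathsf{mv}(q,q')$ and an event $\mathsf{busy}$, whose only non-error transition is $a\to a$. A shared event $\mathsf{idle}$ sends $a$ to $q_{err}$ and fixes the other states. Each event has a symbol of its own, and there are the following further symbols:
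$$W_{\mathsf{walk}(q,q')}=\{\mathsf{busy},\ \mathsf{idle}\;\mathsf{mv}(q,q')\}\qquad\text{for distinct }q,q'\ne a,$$
$$W_{\mathsf{put}}=\{\mathsf{busy},\ \mathsf{idle},\ \mathsf{idle}\;\mathsf{mv}(p,a)\},\qquad W_{\mathsf{lift}}=\{\mathsf{busy}\;\mathsf{mv}(p,a),\ \mathsf{idle}\}.$$

A census with $x_a\ge1$ can use only strings beginning with $\mathsf{busy}$. It is fixed by $\mathsf{walk}$ and $\mathsf{put}$, and $\mathsf{lift}$ adds $a-p$ to it if $x_p\ge1$.

A census with $x_a=0$ can use only strings beginning with $\mathsf{idle}$. There will always be exactly one such census, the head. The $\mathsf{walk}$ symbols move it anywhere in the slice $x_a=0$. It is preserved by $\mathsf{lift}$ and $\mathsf{put}$. If it has an object in $p$, then $\mathsf{put}$ also adds its translate by $a-p$ to the set.

Let $S\subseteq\{x\in\Delta_m:x_a\ge1\}$, and proceed in rounds $j=m,\dots,1$. For each $x\in S$ with $x_a=j$, walk the head to $x+j(p-a)$ and apply $\mathsf{put}$. End the round with $\mathsf{lift}$ if $j>1$. The final set consists of $S$ and the head. By Lemma 2, the memory is at least $\binom{m+n-2}{n-1}$. ∎

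## 6 Approximate Alternate Monitors

Kushwaha et al. propose giving up optimality when the optimal monitor is too large. For merged objects we can do this and say which violations may be missed.

**Definition 6 (Spare objects).** A stream is *$s$-explainable* if it has a non-violating completion when the $m$ objects are joined by $s$ spare objects starting in each state of $Q$.

The optimal monitor reports exactly the streams that are not $0$-explainable.

**Theorem 4.** Let $\phi$ have $n\ge3$ non-error states and no shared events. There is a constant $\kappa$ such that, for all $1\le k\le m$, some complete monitor under merged objects reports every stream that is not $\kappa k$-explainable and retains
$$O\big(M^{\,n-3+2/n}\log M+\log k\big)\text{ bits},\qquad M=1+\lceil m/k\rceil.$$

With $k=1$, a constant number of spare objects already brings the exponent below $n-2$. With $k=\lceil\varepsilon m\rceil$ for fixed $0<\varepsilon\le1$, the memory is $O(\log m)$. Neither guarantee depends on the length of the stream.

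Let $A_e$ be the set of effects of the non-error transitions on $e$. An event with $A_e=\emptyset$ can be reported at once, so we assume there is none. Put $\rho=2n|E|$ and $\theta=\rho+|E|$. We use a weak form of chairman assignment [3].

**Lemma 7.** For any events $e_1,\dots,e_T$ and vectors $\alpha_i\in\operatorname{conv}A_{e_i}$, there are $v_i\in A_{e_i}$ such that $\|\sum_{i\le j}(v_i-\alpha_i)\|_\infty\le\rho$ for every $j$. ■

*Proof (Theorem 4).* Divide the occurrences of each event into consecutive *batches* of $k$. Number all batches in the order in which they finish, and let $e_i$ be the event of batch $i$.

The monitor counts each event modulo $k$. It also keeps a lattice polytope $P$, initially the point $x_0=\lceil m/k\rceil q_0$. When a batch of $e$ finishes, it sets
$$P\leftarrow\operatorname{conv}\{x+v: x\in P\cap\mathbb Z^Q,\ v\in A_e,\ x+v\ge-\theta\}.$$
It reports a violation when $P$ is empty.

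**Completeness.** Take a non-violating completion, and let $\alpha_i\in\operatorname{conv}A_{e_i}$ be the average effect in batch $i$. When batch $j$ finishes, fewer than $k|E|$ observed events belong to unfinished batches. The true census is nonnegative, so $x_0+\sum_{i\le j}\alpha_i\ge-|E|$. Lemma 7 gives effects $v_i$ with $x_0+\sum_{i\le j}v_i\ge-\theta$ for all $j$. By induction, this lattice point belongs to $P$ after update $j$.

**Detection.** Let $C_j$ be the set of sums $x_0+\alpha_1+\dots+\alpha_j$, with $\alpha_i\in\operatorname{conv}A_{e_i}$, all of whose partial sums are at least $-\theta$. This set is convex, so by induction it contains $P$ after update $j$. If the final $P$ is nonempty, Lemma 7 therefore gives effects $v_i$ with $x_0+\sum_{i\le j}v_i\ge-\theta-\rho$ for all $j$.

Assign to every event of batch $i$ a transition with effect $v_i$. Assign arbitrary non-error transitions to the events of batches that never finish. After any prefix of the stream, $mq_0$ plus the total assigned effect is at least
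$$-k(\theta+\rho)-k-k|E|=-(2\theta+1)k.$$
Take $\kappa=2\theta+2$. With $\kappa k$ spare objects in each state, every state stays occupied, so all the assigned transitions can be carried out. The stream is $\kappa k$-explainable.

**Memory.** Andrews' theorem [4] states that, for fixed $d\ge2$, a $d$-dimensional lattice polytope in $\mathbb R^d$ of volume $V$ has $O(V^{(d-1)/(d+1)})$ vertices. After dropping one coordinate, $P$ lies in a lattice simplex of dimension $d=n-1$ and volume $O(M^{n-1})$. If $P$ has lower dimension, repeatedly add a vertex of the simplex outside its affine hull, which preserves all existing vertices.

Thus $P$ has $O(M^{(n-1)(n-2)/n})=O(M^{n-3+2/n})$ vertices, each described by $O(\log M)$ bits. The counters take $O(\log k)$ bits. ∎

## 7 Related Work

The loss framework, the optimal monitor and the merged-objects loss are due to Kushwaha et al. [1]. They bound the size of a monitor in terms of the composite automaton and do not study its growth with the number of objects. Taleb et al. [5] survey monitoring under uncertainty. Henzinger and Saraç [6] study trade-offs between precision and resources for quantitative monitors.

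Counting identical processes by state is standard [7], and it turns our problem into state estimation for a labeled Petri net. Ru and Hadjicostis [8] show that the number of markings consistent with one observation is polynomial in its length. That bounds the size of each set $X(y)$, whereas memory depends on how many different sets occur. Giua et al. [9] describe the consistent markings by a linear system of fixed structure when the ambiguous transitions are contact-free. Theorem 2 needs no such condition. Making unwanted runs lose weight is similar in spirit to weak computation by Petri nets [10].

Câmpeanu et al. [11] prove the tight bound $2^{n_1n_2}-1$ for the shuffle of two partial DFAs with $n_1$ and $n_2$ states. Brzozowski et al. [12] and Caron et al. [13] treat complete DFAs. These works take two operands and let the automata grow, while we fix the automaton and let the number of operands grow. Lemma 2 is an instance of the unique-distinguishability argument of [12].

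Over-approximating reachable sets by convex polyhedra goes back to Cousot and Halbwachs [14]. Finkbeiner et al. [15] use zonotopes to bound the memory of monitors with noisy numerical inputs. In Theorem 4, rounding bounds the imprecision of the convex approximation uniformly over all stream lengths.

## 8 Conclusion and Future Work

For every $n\ge4$, erasing object identities raises the worst-case memory of optimal monitoring from $O(m)$ bits to $m^{n-2}$ bits, up to a logarithmic factor. For properties without shared events, any linear tolerance in the number of objects allows logarithmic memory.

We have not determined whether the factor $\log m$ in Theorem 2 is necessary, nor the worst case for $n=3$, where our upper bound is $O(m\log m)$. We also do not know whether the trade-off in Theorem 4 is tight.

## References

1. P. Kushwaha, R. Purandare, M. B. Dwyer. Optimal runtime verification of finite state properties over lossy event streams. arXiv:2004.04214, 2020.
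2. I. Kremer, N. Nisan, D. Ron. On randomized one-round communication complexity. *Computational Complexity* 8, 1999.
3. R. Tijdeman. The chairman assignment problem. *Discrete Mathematics* 32, 1980.
4. G. E. Andrews. A lower bound for the volume of strictly convex bodies with many boundary lattice points. *Trans. AMS* 106, 1963.
5. R. Taleb, S. Hallé, R. Khoury. Uncertainty in runtime verification: A survey. *Computer Science Review* 50, 2023.
6. T. A. Henzinger, N. E. Saraç. Quantitative and approximate monitoring. arXiv:2105.08353, 2021.
7. S. M. German, A. P. Sistla. Reasoning about systems with many processes. *J. ACM* 39, 1992.
8. Y. Ru, C. N. Hadjicostis. Bounds on the number of markings consistent with label observations in Petri nets. *IEEE Trans. Automation Science and Engineering* 6(2), 2009.
9. A. Giua, D. Corona, C. Seatzu. State estimation of λ-free labeled Petri nets with contact-free nondeterministic transitions. *Discrete Event Dynamic Systems* 15, 2005.
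10. M. Hack. The equality problem for vector addition systems is undecidable. *Theoretical Computer Science* 2, 1976.
11. C. Câmpeanu, K. Salomaa, S. Yu. Tight lower bound for the state complexity of shuffle of regular languages. *J. Automata, Languages and Combinatorics* 7(3), 2002.
12. J. Brzozowski, G. Jirásková, B. Liu, A. Rajasekaran, M. Szykuła. On the state complexity of the shuffle of regular languages. arXiv:1512.01187, 2015.
13. P. Caron, J.-G. Luque, B. Patrou. A combinatorial approach for the state complexity of the shuffle product. arXiv:1905.08120, 2019.
14. P. Cousot, N. Halbwachs. Automatic discovery of linear restraints among variables of a program. *POPL*, 1978.
15. B. Finkbeiner, M. Fränzle, F. Kohn, P. Kröger. Cutting corners on uncertainty: Zonotope abstractions for stream-based runtime monitoring. arXiv:2601.11358, 2026.

## Appendix

*Proof (Lemma 1).* Choose a string of $W_\gamma$ and a non-error transition for each of its events. These transitions can be carried out from $x$ exactly when the source of each one is occupied at its turn. For step $i$ with source $q$, this is a lower bound on $x_q$ of at most $i\le r$. Let $g_q$ be the maximum of $0$ and these bounds, and let $v$ be the total effect. The sequence can be carried out from $g$, so $g+v\ge0$. The other conditions on $v$ hold because it is a sum of at most $r$ effects. The finitely many choices give the rules. ∎

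*Proof (Lemma 7).* For each event $e$ and each $v\in A_e$, keep a *debt*, initially $0$. At step $i$, write $\alpha_i$ as a convex combination of $A_{e_i}$ and add its coefficients to the debts of $e_i$. These debts now sum to $1$. Choose $v_i$ with positive debt, and subtract $1$ from that debt.

After each step, the debts of an event sum to $0$ and all exceed $-1$. There are at most $n$ of them, so their absolute values sum to at most $2n$. The vector $\sum_{i\le j}(\alpha_i-v_i)$ is the sum, over all events, of the effects weighted by their debts. Each effect has maximum norm at most $1$, which gives the bound $2n|E|$. ∎
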